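# Projected Linear Probability Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model for multi-class probability forecasting can output negative probabilities, and projecting its output onto the simplex never increases its Brier loss. We ask how hard it is to compete online with linear models repaired in this way. Without the projection, the regret over $T$ steps is logarithmic, however large the number $d$ of classes. We prove that with the projection, for signals of fixed dimension $n$ and models of bounded norm, the minimax regret is $\min(d,T)^{(n-1)/(2n+2)}$ up to logarithmic factors. We find the dependence on the norm and on the dimension to the same accuracy. The exponent comes from the approximation of convex bodies by polytopes.

## 1 Introduction

In online probability forecasting a learner receives a signal, announces a distribution on $d$ classes, and then sees the outcome. No statistical assumptions are made. The learner is judged by its regret, the excess of its cumulative loss over that of the best expert in a given family.

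Zhdanov and Kalnishkan (2010) studied this problem for the Brier loss and experts that are linear in the signal. Their experts may predict outside the probability simplex. They observe that projection onto the simplex can only help, and they use this twice: they project the predictions of their component-wise algorithm, and in their proof of mixability they project the experts. Their bounds, however, compare the learner with the unprojected experts. What is the regret if the experts are allowed the same repair as the learner?

The projected experts are a familiar model. They are the linear classifiers with the sparsemax link of Martins and Astudillo (2016).

We show that the projection changes the order of the regret. Let the signals lie in the unit ball of $\mathbb R^n$, and let the experts have norm at most $B$. Against unprojected experts the regret is $O(n\ln(BT))$ for every $d$. Against projected experts it is, up to powers of $\ln(BT)$,

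$$
\Psi=\min\{\Phi(T),\,n\Phi(d)\},\qquad\text{where}\quad \Phi(k)=\min\{k,(B^2k)^\sigma\},\quad \sigma=\frac{n-1}{2n+2}. \tag{1}
$$

For $B=1$ and many classes this is $T^{1/6}$ in the plane and $T^{1/4}$ in three dimensions.

We use the Aggregating Algorithm of Vovk (1990). Its usual bound charges the same amount for every parameter, so it grows linearly in $d$. We obtain a bound that charges each class in proportion to the largest probability the expert ever gives it. The difficulty is that the projection couples the classes: many improbable classes together determine the forecast for a probable one. We show that this coupling becomes harmless once the parameters of a small sample of classes are fixed.

Section 2 describes the game and the experts. The algorithm is derived in Section 3, and matching bounds for fixed dimension are proved in Section 4. Section 5 treats high dimension and kernels and completes the proof of (1). Section 6 compares the results with earlier work.

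## 2 Framework

Write $[d]=\{1,\dots,d\}$, and let $\Delta\subset\mathbb R^d$ be the probability simplex, with vertices $e_1,\dots,e_d$. Norms are Euclidean and a prime denotes transposition. The Brier loss is $\lambda(y,\gamma)=\|y-\gamma\|^2$, which is at most 2 on $\Delta$. Throughout,

$$n\ge1,\qquad d\ge2,\qquad T\ge2,\qquad B\ge1,\qquad k=\min(d,T).$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Protocol 1.** For $t=1,\dots,T$:

1. Reality announces a signal $x_t\in\mathbb R^n$ with $\|x_t\|\le1$.
2. Learner announces $\gamma_t\in\Delta$.
3. Reality announces $y_t\in\Delta$, and Learner loses $\lambda(y_t,\gamma_t)$.

An expert is a tuple $\alpha=(\alpha_1,\dots,\alpha_d)$ of vectors in $\mathbb R^n$, with $\|\alpha\|^2=\sum_i\|\alpha_i\|^2$. We call $\alpha_i'x$ the *score* of class $i$. The expert predicts the point $\xi(\alpha,x)$ of $\Delta$ nearest to $(1/d+\alpha_i'x)_{i\in[d]}$. By the standard formula for this projection,

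$$
\xi^i(\alpha,x)=(\alpha_i'x-\tau)^+, \tag{2}
$$

where the *threshold* $\tau=\tau(x)$ makes the coordinates sum to one.

Zhdanov and Kalnishkan require $\sum_i\alpha_i=0$. This makes no difference here, since centring the $\alpha_i$ preserves (2) and does not increase $\|\alpha\|$. Unlike them, we count all $d$ vectors in the norm and bound the signals in the Euclidean norm.

For nonempty $J\subseteq[d]$ define $\tau_J(x)$ by $\sum_{i\in J}(\alpha_i'x-\tau_J(x))^+=1$. Enlarging $J$ cannot decrease $\tau_J$.

Let $L_T$ and $L_T(\alpha)$ be the cumulative losses of the learner and of the expert. The minimax regret is

$$
R_T(n,d,B)=\inf_{\text{Learner}}\ \sup_{(x_t,y_t)_{t\le T}}\Big(L_T-\inf_{\|\alpha\|\le B}L_T(\alpha)\Big),
$$

where the learner is deterministic and knows $n,d,T,B$.

**Lemma 1.** *If every score changes by at most $\varepsilon$, then every coordinate of (2) changes by at most $2\varepsilon$, and the loss by at most $8\varepsilon$.*

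*Proof.* The threshold is monotone in the scores and commutes with a common shift, so it changes by at most $\varepsilon$. For the loss, use $\lambda(y,\xi)-\lambda(y,\tilde\xi)=(\xi-\tilde\xi)'(\xi+\tilde\xi-2y)$. The second factor has $\ell_1$-norm at most 4. ∎

The next lemma lets us use randomization and consider only outcomes that are vertices.

**Lemma 2.** *Suppose a randomized learner with predictions in $[0,1]^d$ satisfies $\mathbb EL_T\le L_T(\alpha)+F(\alpha)$ for all $\alpha$ in some set and all fixed sequences with vertex outcomes. Then a deterministic learner achieves the same bound in Protocol 1.*

*Proof.* Fix a sequence and draw independent vertices $Y_t$ with means $y_t$. Let $\Gamma_t$ be the prediction of the randomized learner when it is run on these outcomes. The mean $\mathbb E\Gamma_t$ depends only on the data available at step $t$.

The function $\lambda(y,\gamma)-\lambda(y,\xi)$ is affine in $y$ and convex in $\gamma$, and $\Gamma_t$ is independent of $Y_t$. Hence, for $\xi_t=\xi(\alpha,x_t)$,

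$$\lambda(y_t,\mathbb E\Gamma_t)-\lambda(y_t,\xi_t)\le\mathbb E\big[\lambda(Y_t,\Gamma_t)-\lambda(Y_t,\xi_t)\big].$$

Sum over $t$, and predict the projection of $\mathbb E\Gamma_t$ onto $\Delta$. ∎

## 3 Derivation of the algorithm

In this section the outcomes are vertices.

### 3.1 Aggregation on a tree

We use several learning rates at once, as in the chaining algorithms of Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Our nodes pass generalised predictions, that is, functions of the outcome, to their parents. An actual prediction is formed only at the root.

Take a finite rooted tree with all leaves at depth $K$. Each node $v$ other than the root has a prior weight $w(v)$, and the weights of the children of any node sum to at most 1. Each leaf $v$ makes a prediction $\xi_t^v\in\Delta$. After $x_t$ is announced, some leaves may be deleted permanently. A node is deleted when no leaves remain below it.

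For a leaf put $g_t^v(y)=\lambda(y,\xi_t^v)$. For a node $u$ at depth $r-1$ put

$$
g_t^u(y)=-\frac1{\eta_r}\ln\sum_vP_t(v)e^{-\eta_rg_t^v(y)},\qquad P_t(v)\propto w(v)\exp\Big(-\eta_r\sum_{s<t}g_s^v(y_s)\Big). \tag{3}
$$

The sum and the normalization run over the surviving children of $u$. We write $g_t$ for the function at the root.

**Lemma 3.** *If the leaf $v_K$ survives all $T$ steps and $v_r$ is its ancestor at depth $r$, then*

$$\sum_{t=1}^Tg_t(y_t)\le\sum_{t=1}^T\lambda(y_t,\xi_t^{v_K})+\sum_{r=1}^K\frac1{\eta_r}\ln\frac1{w(v_r)}.$$

*Proof.* Let $u=v_{r-1}$. Let $W_t$ be the sum of $w(v)\exp(-\eta_r\sum_{s\le t}g_s^v(y_s))$ over the children of $u$ that survive at step $t$, so that $W_0\le1$. Deletions only decrease the normalizing constant in (3), so $e^{-\eta_rg_t^u(y_t)}\ge W_t/W_{t-1}$. Multiplying over $t$ and keeping one term of $W_T$ gives

$$\sum_tg_t^{u}(y_t)\le\sum_tg_t^{v_r}(y_t)+\frac1{\eta_r}\ln\frac1{w(v_r)}.$$

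Add these inequalities over $r$. ∎

### 3.2 Algorithm for projected experts

A path in our tree reveals the vectors $\alpha_i$ for more and more classes. At each depth we require the unrevealed classes to have little probability, in the following sense.

**Definition 1.** Let $\xi=\xi(\alpha,x)$ and $b>0$. A set $J\subseteq[d]$ *controls $\alpha$ at $x$ at level $b$* if

$$\xi^i\le b\ \text{ for all }i\notin J,\qquad\text{and}\qquad\sum_{i\notin J}\xi^i\le b\,\big|\{i\in J:\xi^i>0\}\big|.$$

The second condition forces $J$ to contain a class of positive probability.

Put

$$K=\lceil\log_2d\rceil,\qquad b_r=2^{-r},\qquad\eta_r=\frac{2^r}{384K}.$$

Let $G$ be a $1/(dT)$-net of the ball of radius $B$ in $\mathbb R^n$, with $|G|\le(3BdT)^n$.

A leaf consists of an expert $\alpha\in G^d$ and a chain $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_K=[d]$. It predicts $\xi(\alpha,x_t)$. Its ancestor at depth $r$ is $(J_1,\dots,J_r,(\alpha_i)_{i\in J_r})$, and this node has prior weight

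$$e^{-1}(d|G|)^{-|J_r\setminus J_{r-1}|}.$$

The weights of the children of a node sum to at most $e^{-1}(1+1/d)^d\le1$.

**Algorithm 1.** At each step $t$:

1. Read $x_t$.
2. Delete every leaf for which some $J_r$, $1\le r\le K$, fails to control $\alpha$ at $x_t$ at level $b_r$.
3. Compute $g_t$ by (3).
4. Find $s$ with $\sum_i(s-g_t(e_i))^+=2$, and predict $\gamma_t^i=(s-g_t(e_i))^+/2$.
5. Read $y_t$ and update the weights.

Leaves with $J_1=[d]$ are never deleted, so the root survives. Step 4 is the substitution function of Vovk and Zhdanov (2009).

### 3.3 Proof of mixability

The Brier game is mixable only for learning rates up to 1, while ours grow to order $d/\ln d$. We can use them because two leaves with a deep common ancestor differ by a vector of small variance.

**Lemma 4.** *Suppose $\alpha_i=\tilde\alpha_i$ for $i\in J$, and $J$ controls both experts at $x$ at level $b$. Let $\xi,\tilde\xi$ be their predictions and $z=\xi-\tilde\xi$. Suppose $p\in\Delta$ satisfies $\|\xi-p\|^2\le D$ and $\|\tilde\xi-p\|^2\le D$. Then*

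$$\max_i|z^i|\le b,\qquad\operatorname{Var}_{i\sim p}(z^i)\le24\,bD. \tag{4}$$

*Proof.* By symmetry assume that the thresholds satisfy $\delta=\tilde\tau-\tau\ge0$. Let $H=\{i\in J:\tilde\xi^i>0\}$. This set is nonempty, and $z^i=\delta$ on it. Therefore

$$\delta|H|\le1-\sum_{i\in H}\tilde\xi^i=\sum_{i\notin H}\tilde\xi^i\le b|H|,$$

so $\delta\le b$. For $i\in J\setminus H$ we have $\tilde\xi^i=0$ and $\xi^i\le\delta$. Thus outside $H$ both predictions lie in $[0,b]$, which proves the first claim.

Put $q=p-\tilde\xi$. The variance is at most the mean square deviation from $\delta$, so

$$\operatorname{Var}_{i\sim p}(z^i)\le2\sum_{i\notin H}p^i(z^i)^2+2\delta^2\sum_{i\notin H}p^i.$$

Outside $H$ we have $p^i\le b+|q^i|$ and $|z^i|\le b$. Hence

$$\sum_{i\notin H}p^i(z^i)^2\le b\|z\|^2+b\|q\|\|z\|.$$

The coordinates of $q$ sum to zero, so

$$\sum_{i\notin H}p^i=\sum_{i\notin H}\tilde\xi^i-\sum_{i\in H}q^i\le b|H|+\sqrt{|H|}\,\|q\|.$$

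Since $\delta^2|H|\le\|z\|^2$ and $\delta\le b$, this gives $\delta^2\sum_{i\notin H}p^i\le b\|z\|^2+b\|q\|\|z\|$. It remains to use $\|z\|\le2\sqrt D$ and $\|q\|\le\sqrt D$. ∎

For $b=1$ the bounds (4) hold for any two points of $\Delta$ within distance $\sqrt D$ of $p$, because the variance is at most $\|z\|^2\le 4D$.

**Lemma 5.** *Algorithm 1 satisfies $\lambda(e_i,\gamma_t)\le g_t(e_i)$ for all $i$ and $t$.*

*Proof.* We omit the index $t$. Fix $p\in\Delta$ and let $Y$ be a random vertex with mean $p$. For a surviving node $u$, let $f_u$ be a prediction nearest to $p$ among the surviving leaves below $u$. Put

$$D_u=\|f_u-p\|^2,\qquad X_u=\lambda(Y,p)-g^u(Y)-2(Y-p)'(f_u-p).$$

We prove by downward induction that a node $u$ at depth $r$ satisfies

$$\mathbb E\exp(\eta_{r+1}X_u)\le\exp\Big(-\eta_{r+1}\frac rKD_u\Big). \tag{5}$$

At a leaf $X_u=-D_u$, so (5) holds.

Let $u$ have depth $r-1$, and write $\eta=\eta_r$ and $b=b_{r-1}$. Then $192\eta b=1/K$. By (3),

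$$e^{\eta X_u}=\sum_vP(v)e^{\eta X_v+\eta Z_v},\qquad Z_v=2(Y-p)'(f_v-f_u).$$

Both $f_u$ and $f_v$ come from surviving leaves below $u$, and $D_u\le D_v$. We apply Lemma 4 with $J=J_{r-1}$, or the remark after it if $u$ is the root. This gives $|Z_v|\le4b$ and $\mathbb EZ_v^2\le96bD_v$. Also $\mathbb EZ_v=0$. Since $e^a\le1+a+a^2$ for $|a|\le1$,

$$\mathbb Ee^{2\eta Z_v}\le\exp(384\eta^2bD_v)=\exp(2\eta D_v/K).$$

We have $2\eta=\eta_{r+1}$, so the Cauchy–Schwarz inequality and the induction hypothesis give

$$\mathbb Ee^{\eta X_v+\eta Z_v}\le\exp\Big(-\eta\frac{r-1}KD_v\Big)\le\exp\Big(-\eta\frac{r-1}KD_u\Big).$$

Averaging over $v$ proves (5).

At the root, (5) and Jensen's inequality give $\mathbb E\lambda(Y,p)\le\mathbb Eg(Y)$ for every $p$. The prediction $\gamma$ of the algorithm satisfies

$$\lambda(e_i,\gamma)-g(e_i)=1+\|\gamma\|^2-2\gamma^i-g(e_i)\le1+\|\gamma\|^2-s,$$

with equality when $\gamma^i>0$. Taking $p=\gamma$ shows that the right-hand side is at most 0. ∎

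## 4 Theoretical bounds

### 4.1 Effective number of classes

Define the *height* of a class and the *effective number of classes* of an expert by

$$h_i=\max_{\|x\|\le1}\xi^i(\alpha,x),\qquad d_{\rm eff}(\alpha)=\sum_{i=1}^dh_i.$$

This is the Shtarkov (1987) sum of the set of forecasts that one expert can make. Taking $x=0$ shows that $h_i\ge1/d$, so $1\le d_{\rm eff}(\alpha)\le d$. Put

$$\Lambda=8\ln\big(4K\min\{T,(d+1)^{n+1}\}\big).$$

We find small controlling sets by sampling classes in proportion to their heights, in the manner of Langberg and Schulman (2010).

**Lemma 6.** *For any $\alpha$ and any $x_1,\dots,x_T$ there is a chain $J_1\subseteq\dots\subseteq J_K=[d]$ such that each $J_r$ controls $\alpha$ at every $x_t$ at level $b_r$, and*

$$\sum_{r=1}^Kb_r|J_r|\le2K\Lambda\,d_{\rm eff}(\alpha).$$

*Proof.* Take independent $U_i$ uniform on $[0,1]$, and let $J_r=\{i:U_i\le\Lambda h_i/b_r\}$. These sets are nested, $J_K=[d]$, and $h_i\le b_r$ for $i\notin J_r$. By Markov's inequality the displayed bound fails with probability at most $1/2$.

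It remains to check the second condition of Definition 1. Fix $r$, and let $S$ be the support of $\xi(\alpha,x_t)$. Put

$$S_0=\{i\in S:\Lambda h_i<b_r\},\qquad\mu=\sum_{i\in S_0}h_i.$$

Since $S\setminus S_0\subseteq J_r$, the classes outside $J_r$ have total probability at most $\mu$. So it suffices that $|J_r\cap S|\ge\mu/b_r$.

If $\mu\le b_r$, then $S\ne S_0$, because $\sum_{i\in S}h_i\ge1>b_r$. Thus $|J_r\cap S|\ge1\ge\mu/b_r$.

If $\mu>b_r$, then $|J_r\cap S_0|$ is a sum of independent indicators with mean $\Lambda\mu/b_r>\Lambda$. By the Chernoff bound it is at least half its mean, and hence at least $\mu/b_r$, except with probability $e^{-\Lambda/8}$.

This event depends only on $r$ and $S$. There are at most $T$ supports. There are also at most $(d+1)^{n+1}$ by Sauer's lemma, since supports are cut out of $\alpha_1,\dots,\alpha_d$ by half-spaces. So control fails somewhere with probability at most $1/4$, and a suitable chain exists. ∎

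**Theorem 1.** *There is a learner such that, for every sequence and every $\alpha$ with $\max_i\|\alpha_i\|\le B$,*

$$L_T\le L_T(\alpha)+C\,n\,d_{\rm eff}(\alpha)\,\Lambda\,\ln^2d\,\ln(BdT).$$

*Proof.* By Lemma 2 it is enough to analyse Algorithm 1 on vertex outcomes. Round $\alpha$ to $\tilde\alpha\in G^d$. By Lemma 1,

$$L_T(\tilde\alpha)\le L_T(\alpha)+4,\qquad d_{\rm eff}(\tilde\alpha)\le d_{\rm eff}(\alpha)+1\le2d_{\rm eff}(\alpha).$$

Lemma 6 supplies a leaf with expert $\tilde\alpha$ that is never deleted. By Lemmas 3 and 5,

$$L_T-L_T(\tilde\alpha)\le384K\sum_{r=1}^Kb_r\big(1+|J_r|\ln(d|G|)\big)\le384K\big(1+2K\Lambda\,d_{\rm eff}(\tilde\alpha)\ln(d|G|)\big).$$

Finally, $K\le C\ln d$ and $\ln(d|G|)\le Cn\ln(BdT)$. ∎

### 4.2 Experts of bounded norm

To bound the heights we need a form of the polytope approximation theorem of Dudley (1974) and Bronshtein and Ivanov (1975). We give the proof to keep track of the dependence on $n$.

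**Lemma 7.** *Let $A$ be a finite nonempty family of vectors of norm at most $\rho$ in $\mathbb R^n$, and let $h>0$. There is a subfamily $A_0$ of size at most $\max\{1,2(64\rho/h)^{(n-1)/2}\}$ such that*

$$\max_{a\in A_0}a'x\ge\max_{a\in A}a'x-h\qquad\text{whenever }\|x\|\le1.$$

*Proof.* If $2\rho\le h$, any one vector will do. Otherwise take any unit vector $u_1$, and let $a_1$ maximize $a'u_1$ over $A$. As long as $a_1,\dots,a_{l-1}$ do not have the required property, it fails at some unit vector $u_l$, by homogeneity. Let $a_l$ maximize $a'u_l$ over $A$. For $j<l$,

$$(a_l-a_j)'u_l>h,\qquad(a_j-a_l)'u_j\ge0.$$

Choose $s_l\ge\rho$ so that $v_l=a_l+s_lu_l$ has norm $2\rho$. The inequality $\|a+b\|^2\ge4a'b$ gives

$$\|v_l-v_j\|^2\ge4(a_l-a_j)'(s_lu_l-s_ju_j)>4\rho h.$$

So the unit vectors $v_l/(2\rho)$ are more than $\delta=\sqrt{h/\rho}<\sqrt2$ apart. The balls of radius $\delta/2$ around them are disjoint and lie in the shell with radii $1\pm\delta/2$. Comparing volumes, their number is at most $2n(1+2/\delta)^{n-1}\le2(8/\delta)^{n-1}$. ∎

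We apply this lemma repeatedly, following the peeling method of Agarwal, Har-Peled and Yu (2008). Put $C_0=13000$ and

$$\varepsilon_s=C_0(B^2s)^\sigma/s,\qquad s=1,2,\dots$$

**Lemma 8.** *Let $\|\alpha\|\le B$ and $\varepsilon_s\le1$. There is a nonempty set $J$ of fewer than $s$ classes such that $h_i\le\varepsilon_s$ for $i\notin J$, and $\tau(x)\le\tau_J(x)+\varepsilon_s$ for all signals $x$.*

*Proof.* Put

$$m=\lceil2/\varepsilon_s\rceil\le3/\varepsilon_s,\qquad\rho=\frac{(B^2m)^{2/(n+3)}}{64m}.$$

Place in $J$ all classes with $\|\alpha_i\|>\rho$. There are at most $B^2/\rho^2$ of them. Then repeat the following $m$ times, or until no classes remain: apply Lemma 7 with $h=1/m$ to the remaining vectors, and move the chosen classes to $J$. We obtain

$$|J|\le(4096+2)\,m\,(B^2m)^{(n-1)/(n+3)}=4098\,B^{-2}(B^2m)^{1/(1-\sigma)}.$$

Since $B^2m\le(3/C_0)(B^2s)^{1-\sigma}$, this is at most $4098\cdot3s/C_0<s$.

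Let $i\notin J$. Each of the $m$ rounds supplied a class with score at least $\alpha_i'x-1/m$. At the threshold $\alpha_i'x-2/m$ these $m$ classes already have total mass at least 1. Hence

$$\alpha_i'x\le\tau_J(x)+2/m\le\tau_J(x)+\varepsilon_s.$$

As $\tau\ge\tau_J$, this gives $h_i\le\varepsilon_s$. At the threshold $\tau_J(x)+\varepsilon_s$ the classes outside $J$ have mass 0 and those in $J$ have total mass at most 1. This gives the second claim. ∎

**Corollary 1.** *If $\|\alpha\|\le B$, then $d_{\rm eff}(\alpha)\le C\Phi(d)$ for $n\ge2$, and $d_{\rm eff}(\alpha)\le C\ln d$ for $n=1$.*

*Proof.* By Lemma 8 the $s$-th largest height is at most $\min(1,\varepsilon_s)$. For $n\ge2$ we have $\sigma\ge1/6$, so $\sum_{s\le d}s^{\sigma-1}\le6d^\sigma$. For $n=1$ we have $\sigma=0$ and the sum is harmonic. ∎

Next we show that having more than $2T$ classes adds little to the regret.

**Lemma 9.** *If $d>2T$, then $R_T(n,d,B)\le R_T(n,2T,B)+C\Phi(T)$.*

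*Proof.* Let $\varepsilon=\varepsilon_T$. If $\varepsilon>1$, then $\Phi(T)\ge T/C_0$ and the trivial bound $2T$ suffices. So assume $\varepsilon\le1$, in which case $\varepsilon T=C_0\Phi(T)$. We construct a randomized learner for vertex outcomes and apply Lemma 2.

Run an auxiliary learner for $2T$ classes with regret at most $R_T(n,2T,B)+1$. When a class first occurs, give it a label drawn uniformly from the unused elements of $[2T]$. Pass the signals and the labels of the outcomes to the auxiliary learner. For each class already seen, predict the auxiliary probability of its label. For all other classes predict 0.

If the outcome has been seen before, our loss is at most the auxiliary loss. Otherwise it exceeds the auxiliary loss by at most twice the auxiliary probability of the new label. More than $T$ labels are unused, so the expected excess is at most $2/T$ per step.

Now fix $\alpha$ and take $J$ from Lemma 8 with $s=T$. Let $I$ be a set of $2T$ classes that contains $J$ and all the classes that occur. The restriction of $\alpha$ to $I$, relabelled, is an expert of norm at most $B$ in the auxiliary game. Since $\tau_J\le\tau_I\le\tau\le\tau_J+\varepsilon$, its prediction $\tilde\xi$ satisfies $\xi^i\le\tilde\xi^i\le\xi^i+\varepsilon$ on $I$. Therefore

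$$\|\tilde\xi\|^2\le\sum_{i\in I}\tilde\xi^i\xi^i+\varepsilon\le\|\xi\|^2+2\varepsilon.$$

On outcomes in $I$ its loss thus exceeds that of $\alpha$ by at most $2\varepsilon$. Our expected regret is at most $R_T(n,2T,B)+3+2\varepsilon T$. ∎

**Theorem 2.** *For $n\ge2$,*

$$R_T(n,d,B)\le C\,n\,\Phi(k)\,\min\{\ln T,\ n\ln k\}\,\ln^2k\,\ln(BT).$$

*For $n=1$ the bound holds with one more factor $\ln k$.*

*Proof.* Let $d\le2T$. Then $d\le2k$, so $\Phi(d)\le2\Phi(k)$ and $\Lambda\le C\min\{\ln T,n\ln k\}$. Apply Theorem 1 and Corollary 1. For $d>2T$ apply Lemma 9 first. ∎

### 4.3 Lower bound

The projection allows one expert to make unrelated forecasts on many more than $n$ signals. We first compute what this costs the learner.

We use the van Trees inequality (see Gill and Levit, 1995). Let a scalar parameter of a regular model have a continuously differentiable prior density that vanishes at the ends of its interval and has Fisher information $I_0$. If the data have Fisher information at most $I$, then every estimator has Bayes mean square error at least $1/(I+I_0)$.

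**Lemma 10.** *Let $m$ be even, $0<\omega\le1/2$ and $N\le T$. Suppose we are given $N$ signals and, for each of them, a set of $m$ classes. Suppose that for all distributions $q_1,\dots,q_N$ on these sets with entries in $[(1-\omega)/m,(1+\omega)/m]$, some expert of norm at most $B$ predicts $q_j$ on the $j$-th signal for every $j$. Then*

$$R_T(n,d,B)\ge\frac N3\ln\Big(1+\frac{\omega^2T}{8mN}\Big).$$

*Proof.* Split each set into $m/2$ pairs, and give a pair the probabilities $2\theta/m$ and $2(1-\theta)/m$. Draw $\theta$ independently for each signal and each pair, from the density

$$\frac2\omega\cos^2\frac{\pi(\theta-1/2)}\omega,\qquad|\theta-1/2|\le\omega/2.$$

Its Fisher information is $4\pi^2/\omega^2$.

Reality presents the signals cyclically and draws the outcomes independently from the corresponding $q_j$. At a step with the $j$-th signal, the expected excess loss over the expert predicting $q_j$ is $\mathbb E\|\gamma-q_j\|^2$.

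The two probabilities in a pair differ by $(4\theta-2)/m$. Define an estimator $\hat\theta$ by equating the corresponding difference in $\gamma$ to $(4\hat\theta-2)/m$. The pair then contributes at least $(8/m^2)\,\mathbb E(\hat\theta-\theta)^2$.

One outcome on this signal has Fisher information $2/(m\theta(1-\theta))\le32/(3m)$ about $\theta$, and outcomes on other signals have none. Apply the van Trees inequality conditionally on the other parameters. After $t$ earlier occurrences of the signal, the expected excess loss is at least

$$\frac{4/m}{32t/(3m)+4\pi^2/\omega^2}\ge\frac1{3(t+4m/\omega^2)}.$$

Each signal occurs at least $\lfloor T/N\rfloor\ge T/(2N)$ times. Sum over $t$ and over the signals. ∎

**Theorem 3.**

$$R_T(n,d,B)\ge\frac{\Phi(k)}{36}\ln\Big(1+\frac T{32k}\Big).$$

*Proof.* We use Lemma 10 with $\omega=1/2$. If $\Phi(k)<6$, take one unit signal $u$ and $m=2$. The expert with $\alpha_1=q^1u$, $\alpha_2=q^2u$ and all other vectors zero predicts $q$ and has norm at most 1. This gives $\frac13\ln(1+T/64)$, which is enough.

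Now let $\Phi(k)\ge6$, which implies $n\ge2$. Put

$$N=\lfloor\Phi(k)/6\rfloor,\qquad m=2\lfloor k/(2N)\rfloor,\qquad\delta=N^{-1/(n-1)}.$$

Then $N\ge\Phi(k)/12$ and $k/2\le mN\le k$.

A maximal $\delta$-separated subset of the unit ball of $\mathbb R^{n-1}$ has at least $\delta^{-(n-1)}=N$ points. Lifting $N$ of them to a hemisphere gives unit vectors $u_1,\dots,u_N$ with $u_i'u_j\le1-\delta^2/2$ for $i\ne j$. These are the signals.

Give each signal its own $m$ classes $(j,1),\dots,(j,m)$, and set

$$\alpha_{j,l}=(\rho+q_j^l)\,u_j,\qquad\rho=\frac4{m\delta^2}-\frac2m\ge0.$$

Unused classes get the zero vector. Every vector has norm at most $4/(m\delta^2)$.

On the signal $u_j$ the class $(j,l)$ has score $\rho+q_j^l$. Every class outside the $j$-th group has score at most $\frac4{m\delta^2}(1-\delta^2/2)=\rho$. So the threshold is $\rho$ and the prediction is $q_j$. Finally, since $1/\sigma=2+4/(n-1)\ge2$,

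$$\|\alpha\|^2\le\frac{16N}{m\delta^4}\le\frac{32N^{1/\sigma}}k\le\frac{32B^2}{6^{1/\sigma}}\le B^2.$$

Lemma 10 gives the result. ∎

For fixed $n$, Theorems 2 and 3 match up to logarithmic factors. For fixed $n\ge2$, $d$ and $B$, they also show that $R_T/\ln T$ lies asymptotically between $\Phi(d)/36$ and $Cn^2\Phi(d)\ln^3d$.

## 5 Kernelization

As $n$ grows, $\sigma$ tends to $1/2$, but the factor $n$ in Theorem 2 becomes significant. In this section we determine when that factor is needed.

### 5.1 A dimension-free algorithm

The following bound uses standard tools. It combines the perceptron covers of Zhang (2002) with sequential chaining (Rakhlin, Sridharan and Tewari, 2015). Lei et al. (2019) use such covers for multi-class losses in the batch setting.

**Proposition 1.** $R_T(n,d,B)\le CB\sqrt T\ln^{3/2}T$.

*Proof.* By Lemmas 2 and 9 we may assume vertex outcomes and $d\le2T$. Put $K=\lceil\log_2T\rceil$ and $\delta_r=2^{-r}$.

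A *code of level $r$* is a list of at most $B^2/\delta_r^2$ triples $(t,i,\pm)$, with repetitions allowed. There are at most $(2dT+1)^{B^2/\delta_r^2}$ such codes. A code maintains an expert $\beta$, initially zero. At step $t$ it adds $\pm\delta_rx_t$ to $\beta_i$ for each of its triples $(t,i,\pm)$, and then predicts $\xi(\beta,x_t)$.

Fix the signals and an expert with $\|\alpha\|\le B$. Whenever $|(\beta_i-\alpha_i)'x_t|>\delta_r$, an update with the appropriate sign decreases $\|\beta-\alpha\|^2$ by at least $\delta_r^2$. So some code of level $r$ matches all the scores of $\alpha$ to within $\delta_r$ at every step. By Lemma 1 it matches the losses to within $8\delta_r$.

Form the tree whose leaves are the sequences $(c_1,\dots,c_K)$ of codes of levels $1,\dots,K$, and whose nodes are their prefixes. Use uniform prior weights. A leaf predicts as $c_K$ does. Delete it if, for some $r$ and some possible outcome, the losses of $c_r$ and $c_K$ differ by more than $16\delta_r$. The leaf built from $\alpha$ survives.

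For each outcome, the losses of the surviving leaves below a node at depth $r-1$ lie in an interval of length $64\delta_r$. So do the generalised predictions of its children. Hoeffding's lemma applied to (3) gives

$$g_t^u(y)\ge\sum_vP_t(v)g_t^v(y)-512\,\eta_r\delta_r^2.$$

Predict the average of the leaves' predictions, weighting each leaf by the product of the $P_t$ along its path. By convexity and Lemma 3, the regret is at most

$$8\delta_KT+\sum_{r=1}^K\Big(\frac{B^2\ln(2dT+1)}{\eta_r\delta_r^2}+512\,T\eta_r\delta_r^2\Big).$$

Choose $\eta_r$ so that $\eta_r\delta_r^2=B\sqrt{\ln(2dT+1)/T}$. ∎

The proposition also covers scores $f_i(x)$ from a reproducing kernel Hilbert space with kernel bounded by 1, where $\sum_i\|f_i\|^2\le B^2$. Orthonormalizing the feature vectors as they arrive turns that game into Protocol 1 with $n=T$.

### 5.2 Theoretical bound for all dimensions

In high dimension one group of classes can serve many signals.

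**Proposition 2.** *If $\lfloor n/2\rfloor\ge16\ln T$, then $R_T(n,d,B)\ge c\Psi$.*

*Proof.* Put $\Phi_\infty(s)=\min\{s,B\sqrt s\}\ge\Phi(s)$, and

$$M=\max\{1,\lfloor\Phi_\infty(k)/6\rfloor\},\qquad r=\min\{\lfloor n/2\rfloor,\lfloor\Phi_\infty(T)/M\rfloor\},\qquad N=Mr.$$

Then $r\ge1$ and $c\Psi\le N\le\Phi_\infty(T)$.

If $M=1$, put $m=2$ and $a=1/2$. Otherwise put $m=2\lceil9M/B^2\rceil$ and $a=3/m$. In both cases

$$m\le2+18M/B^2,\qquad mM\le k,\qquad a^2mM\le B^2/2.$$

Let $\omega^2=\frac1{12}\min\{1,B^2m/N\}$.

Take two orthogonal subspaces of dimension $\lfloor n/2\rfloor$. In the first, choose unit vectors $u_1,\dots,u_M$ with pairwise scalar products at most $1/2$. Normalized random sign vectors have this property with positive probability, since each pair fails with probability at most $e^{-\lfloor n/2\rfloor/8}\le T^{-2}$. In the second, choose orthonormal vectors $v_1,\dots,v_r$.

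The $N$ signals are $x_{j,s}=(\sqrt3u_j+v_s)/2$, and $x_{j,s}$ uses the classes $(j,1),\dots,(j,m)$. Given distributions $q_{j,s}$ as in Lemma 10, set

$$\alpha_{j,l}=\frac{2a}{\sqrt3}\,u_j+2\sum_{s=1}^r\Big(q_{j,s}^l-\frac1m\Big)v_s,$$

and give unused classes the zero vector.

On $x_{j,s}$ the class $(j,l)$ has score $a-1/m+q_{j,s}^l$. Classes of other groups, which exist only if $M>1$, have score at most $a/2+\omega/m\le a-1/m$. Unused classes have score $0\le a-1/m$. So the prediction is $q_{j,s}$. Moreover,

$$\|\alpha\|^2\le\tfrac43a^2mM+4N\omega^2/m\le B^2.$$

Since $N\le T$ and $N^2\le B^2T$, we have $mN\le2N+18N^2/B^2\le20T$. Hence

$$\frac{\omega^2T}{8mN}=\frac1{96}\min\Big\{\frac T{mN},\frac{B^2T}{N^2}\Big\}\ge\frac1{1920}.$$

Lemma 10 gives $R_T(n,d,B)\ge cN$. ∎

**Theorem 4.** *For all $n\ge1$, $d\ge2$, $T\ge2$ and $B\ge1$, with $\Psi$ defined by (1),*

$$\frac{c\,\Psi}{\ln T}\le R_T(n,d,B)\le C\,\Psi\ln^5(BT).$$

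*Proof.* If Proposition 2 applies, it gives the lower bound. Otherwise $n\le C\ln T$, and the lower bound follows from Theorem 3 and $\Psi\le n\Phi(k)$.

For $n=1$ the upper bound follows from Theorem 2. For $n\ge2$ that theorem gives $Cn\Phi(k)\ln^4(BT)$. This covers the term $n\Phi(d)$ in $\Psi$. It also covers the term $\Phi(T)$ when $n\le\ln(B^2T)$.

For larger $n$, the identity $\sigma=\frac12-\frac1{n+1}$ gives $(B^2T)^\sigma\ge B\sqrt T/e$. Proposition 1 and the trivial bound $2T$ then give $C\Phi(T)\ln^{3/2}T$. ∎

## 6 Discussion

We have found the minimax regret against projected linear experts, in all four parameters, up to logarithmic factors. The lower bounds use independent outcomes drawn from the forecasts of one of the experts, so they do not rely on the model being wrong.

For unprojected experts the bounds of Zhdanov and Kalnishkan (2010) have order $nd\ln T$, but the factor $d$ is avoidable. The scalar algorithm of Vovk (2001) and Azoury and Warmuth (2001) has a regret bound whose data-dependent term is linear in the squared outcomes. Apply it to the targets $y_t^i-1/d$ and sum over the coordinates before bounding these squares, as Pai and Zheng (2026) do for vector outputs. The result is $1+n\ln(1+B^2T/n)$. The polynomial growth in Theorem 3 is therefore caused by the projection. Chen and Yu (2026, Appendix E.2) note that this scalar algorithm can suffer linear regret against clipped linear functions, even when its own predictions are clipped.

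We are not aware of earlier work on the Brier regret against projected experts with many classes. General methods give two bounds. The Aggregating Algorithm on a net gives $O(nd\ln(BT))$, and chaining gives $B\sqrt T$ up to logarithms, as in Proposition 1. For fixed $n$ and $B$ the better of the two is about $\min(d,\sqrt T)$. Theorem 2 improves this to $\min(d,T)^\sigma$ with $\sigma<1/2$, and Theorem 3 shows that this exponent is optimal. The main step is Lemma 4, which lets the learning rate grow as more classes are revealed. The negative quadratic term that absorbs the variance in Lemma 5 plays the role of the offset in Rakhlin and Sridharan (2014).

Two questions remain. We have not determined the logarithmic factors. Also, Algorithm 1 keeps exponentially many weights, and we do not know whether its bound can be achieved in time polynomial in $d$ and $T$ for fixed $n$.
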